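# Capacity of Nets of Threshold Elements Read by Adaptively Chosen Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract**—A net of $n$ binary threshold elements with arbitrary real weights is regarded as a memory that can be examined only through its state transitions. A reader sets the net in a state, observes the next state without noise, and does this $L$ times. Each state may be chosen in the light of earlier observations, with unlimited computation. If $L/(n\log^2 n)\to\infty$, the largest number of bits that can be stored and recovered in this way is shown to be
$$(1+o(1))\min\{\sqrt{2n^3L},\ n^3\}.$$

In particular, the full capacity of about $n^3$ bits becomes readable at about $n^3/2$ stimuli, and no sooner. If a list of patterns is read with an average of $\tau$ stimuli per pattern, where $\tau/\log n\to\infty$, the capacity is $(1+o(1))\min\{2\tau n,n^2\}$ patterns. An upper bound for the pattern sequences that an autonomous net can reproduce is also obtained.

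**Index Terms**—Adaptive stimuli, associative memory, information capacity, membership queries, nets of threshold elements, state transition.

## I. Introduction

Two very different answers have been given to the question of how much a net of $n$ threshold elements can remember. Amari [1] estimated the capacity of a self-organizing net at one bit for each independent weight. The theory of Cover [2] and Gardner [3] gives $2n$ random associations, or two bits for each weight, when the weights are freely chosen. On the other hand, Abu-Mostafa and St. Jacques [4] showed that the logarithm of the number of distinguishable nets is of order $n^3$. For unrestricted nets it is $(1+o(1))n^3$ [5], [6], which is $n$ bits for each weight.

The first answer counts information displayed in $O(n)$ state transitions. The second counts differences that may appear in any of the $2^n$ transitions. The purpose of this paper is to find the law connecting them. We allow $L$ transitions to be observed, from states chosen adaptively by an arbitrary reader, and prove that the capacity is
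$$R(n,L)=(1+o(1))\min\{\sqrt{2n^3L},\ n^3\}\quad\text{bits}$$
whenever $L/(n\log^2n)\to\infty$. Observations are noiseless, and neither the precision of the weights nor the computation of the reader is limited.

Since every observation shows $n$ bits, one might expect $n^2$ stimuli to exhaust the net. In fact $n^3/2$ are needed, so that reading all the elements together saves only a factor of two over reading them one at a time. The reason may be described informally. A stimulus exposes the $j$th binary digit of the weights of an element only if it lies within about $2^{-j}$ of the boundary of that element. This uses up $j$ of the $n$ bits of the stimulus. Summing over $n^2$ weights and $\kappa$ digits suggests $L=n\kappa^2/2$ and $R=n^2\kappa$. It has to be shown that no correlation among the weights can improve on this, and that a stimulus can really be shared without loss.

The works cited above give no upper bound better than $\min\{nL,n^3\}$ for adaptive reading. The Vapnik–Chervonenkis bounds for recurrent and deep nets [7], [8] concern a set of inputs fixed in advance. Lu and Wu [9] store sequences with one hidden element for each pattern. Hopkins *et al.* [10] learn a single halfspace almost optimally from real-valued queries, where neither the sharing of queries nor their finite information content arises.

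Several tools are borrowed. Lemma 1 combines bases of maximal volume [11], relative margins [10], and the sampling argument of [12]; related descriptions of halfspaces appear in [13]. The device of comparing an extremal distribution with its own conditional distributions is used in [14]. Our reader is a form of the center-of-gravity method (see [15]). Sign vectors nearly orthogonal to several random vectors were studied in [16]. Lemmas 4 and 5 draw on the use of low-degree moments in [17] and of pairs of projections in [18].

The argument has two halves. Section II bounds the information available to any reader. Section III constructs a reader attaining the bound. Section IV draws the consequences for patterns and pattern sequences.

## II. Information Available to a Reader

### A. Readers and Records

A state of the net is a vector $x\in\{-1,1\}^n$. The next state $Tx$ has components
$$(Tx)_i=\operatorname{sgn}\Big(\sum_j w_{ij}x_j-h_i\Big),$$
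where the weights and thresholds are real and the argument of sgn never vanishes.

A *reader* is a rule that chooses stimuli $x_1,\dots,x_L$. The response to $x_t$ is $y_t=Tx_t$, and $x_t$ may be any function of $y_1,\dots,y_{t-1}$. We call $Y=(y_1,\dots,y_L)$ the *record*. A reader can recover one of $M$ messages written into the net exactly when at least $M$ different records occur as the net varies. We therefore define
$$R(n,L)=\max_{\text{readers}}\ \log\,(\text{number of possible records}).$$

Logarithms, entropy $H$, and mutual information $I$ are taken to base 2. There are at most $2^{n^2}$ threshold functions of $n\ge2$ variables [2], so that
$$R(n,L)\le n^3. \tag{1}$$

Put $d=n+1$ and $\hat x=(x,-1)$. An element is then a vector $v\in\mathbb R^d$ with output $\operatorname{sgn}(v\cdot\hat x)$. The vectors that give the same outputs and satisfy $|v\cdot\hat x|\ge1$ for all $x$ form a polyhedron containing no line. By Cramer's rule, a vertex of it has components at most $d!$ in modulus. We may thus assume
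$$1\le |v\cdot\hat x|\le 2^{d^2}\quad\text{for all }x. \tag{2}$$

### B. Coarse Description of an Element

An element has a short description that settles its output on most states and also indicates which states it does not settle.

*Lemma 1:* Let $v$ be a random element, $\nu$ a distribution on states, and $P$ a positive integer. There is a function $G$ of $v$, taking at most $[10d^3(P+d)]^d$ values, and a set of states $A(G)$, with the following properties.

a) If $x\notin A(G)$, the output for $x$ is determined by $x$ and $G$.

b) $E\,\nu(A(G))\le d/P$.

*Proof:* Form a pool of $d$ fixed states whose vectors $\hat x$ span $\mathbb R^d$, together with $P$ states drawn from $\nu$ independently of one another and of $v$. Write $u(x)=v\cdot\hat x$. Choose $d$ members $z_1,\dots,z_d$ of the pool maximizing
$$\big|\det\big(\hat z_1/u(z_1),\dots,\hat z_d/u(z_d)\big)\big|. \tag{3}$$

Put $\eta=1/(4d)$. Let $\tilde u_b$ have the sign of $u(z_b)$, and let its modulus be the largest power of $1+\eta$ not exceeding $|u(z_b)|$. By (2), it has at most $2(4d^3+1)\le10d^3$ possible values. Let $G$ list the positions of the $z_b$ in the pool and the numbers $\tilde u_b$.

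For a state $x$, write $\hat x=\sum_b c_b\hat z_b$. Define $x\in A(G)$ by
$$\Big|\sum_b c_b\tilde u_b\Big|\le\eta\sum_b|c_b\tilde u_b|.$$
Since $|u(z_b)-\tilde u_b|\le\eta|\tilde u_b|$, outside $A(G)$ the sign of $u(x)$ is that of $\sum_b c_b\tilde u_b$. This proves a).

If $x\in A(G)$, then
$$|u(x)|\le2\eta\sum_b|c_b\tilde u_b|\le\tfrac12\max_b|c_bu(z_b)|.$$
Replacing a suitable $z_b$ by $x$ therefore at least doubles (3). Now add to the pool one more state drawn from $\nu$. If it falls in $A(G)$, it belongs to every maximizing choice from the enlarged pool. At most $d$ of the $P+1$ random members have this property, so by symmetry its probability is at most $d/(P+1)$. Thus b) holds on the average over pools, and we fix a pool for which it holds.

### C. Extremal Distributions of Records

Fix a reader. For every possible record, fix one net producing it. The elements of that net and the stimuli $x_t$ are then functions of $Y$. For $k\ge0$, define
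$$F(k)=\max\Big\{kH(Y)-\sum_{t=1}^LH(x_t)\Big\}, \tag{4}$$
where the maximum is over all distributions on the possible records. Let $\mu_k$ be a maximizing distribution.

Under $\mu_k$, no piece of information is repeated in the stimuli more than $k$ times, in the following sense.

*Lemma 2:* Under $\mu_k$, every function $G$ of $Y$ satisfies
$$\sum_t I(x_t;G)\le kH(G).$$

*Proof:* Each conditional distribution of $Y$ given $G$ is a candidate in (4). Averaging over $G$ gives
$$kH(Y\mid G)-\sum_tH(x_t\mid G)\le kH(Y)-\sum_tH(x_t).$$
The assertion follows from $H(Y)-H(Y\mid G)=H(G)$.

Put $\lambda=\log[10d^3(L+d+1)]$, which exceeds 4.

*Lemma 3:* Under $\mu_k$ with $k\ge1$,
$$H(Y)\le nd\,\big(k+2\sqrt{k\lambda}+\lambda+1\big).$$

*Proof:* Put $j=\sqrt{k\lambda}\ge2$ and $P=\lceil2^jL\rceil$. Let $\nu$ be the average of the distributions of $x_1,\dots,x_L$. Apply Lemma 1 to the $i$th element, obtaining $G_i$ and $A_i=A(G_i)$. Then
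$$H(G_i)\le d(j+\lambda).$$

Let $q_t=\Pr(x_t\in A_i)$. Let $\epsilon_t$ be the same probability when $x_t$ is replaced by an independent copy. By Lemma 1 b),
$$\sum_t\epsilon_t\le Ld/P\le d\,2^{-j}.$$
We apply the inequality $D(p\|p')\ge E_p\psi-\log E_{p'}2^\psi$ to the joint and product distributions of $(x_t,G_i)$, with $\psi$ equal to $j$ times the indicator of $x_t\in A_i$. This gives
$$I(x_t;G_i)\ge jq_t-\log(1+2^j\epsilon_t)\ge jq_t-2^{j+1}\epsilon_t.$$
Summing over $t$ and using Lemma 2, we obtain $j\sum_tq_t-2d\le kd(j+\lambda)$. Hence
$$\sum_tq_t\le d(k+j+1).$$

By Lemma 1 a), the $i$th component $y_{ti}$ of $y_t$ satisfies $H(y_{ti}\mid x_t,G_i)\le q_t$. Since $x_t$ is determined by the earlier responses, the chain rule yields
$$H(Y)\le\sum_iH(G_i)+\sum_{i,t}H(y_{ti}\mid x_t,G_i)\le nd(j+\lambda)+nd(k+j+1).$$
This is the stated bound.

*Theorem 1:* Let $K=\lceil\sqrt{2L/d}\,\rceil$. For all $n$ and $L$,
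$$R(n,L)\le n\sqrt{2dL}+nd\,\big(2\sqrt{K\lambda}+\lambda+2\big). \tag{5}$$

*Proof:* Clearly $F(0)=0$. Using $\mu_k$ as a candidate for $F(k-1)$ shows that $F(k)-F(k-1)$ is at most the entropy of $Y$ under $\mu_k$. Summing Lemma 3 over $k=1,\dots,K$ gives
$$F(K)\le ndK\Big(\frac{K+1}2+2\sqrt{K\lambda}+\lambda+1\Big).$$

Let $R$ be the logarithm of the number of records. Since $H(x_t)\le n$, the uniform distribution gives $F(K)\ge KR-nL$. Therefore
$$R\le\frac{nL}{K}+nd\Big(\frac{K+1}2+2\sqrt{K\lambda}+\lambda+1\Big),$$
and (5) follows from the choice of $K$.

If $L\le n^3$ and $L/(n\log^2n)\to\infty$, then $\lambda=o(K)$, and the right side of (5) is $(1+o(1))\sqrt{2n^3L}$. Nothing has been assumed about the way in which a message is coded into the weights.

## III. Reading Many Elements with the Same Stimuli

### A. Random Weights

Throughout this section, $L=L(n)$ satisfies $L/(n\log^2n)\to\infty$, and $0<\delta<1/10$ is fixed. Put
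$$\kappa=\min\{\sqrt{2L/n},\,n\},\qquad \Lambda=\lceil1/\delta\rceil,\qquad f=\lceil(1-\delta)n\rceil,$$
$$a=\lfloor(1-4\delta)\kappa/\Lambda\rfloor,\qquad C=\lfloor(1-4\delta)n/a\rfloor.$$
Then $a/\log n\to\infty$ and
$$\Lambda\le C=o(n/\log n). \tag{6}$$
Terms $o(\cdot)$ may depend on $\delta$ and on the sequence $L(n)$, but are uniform in all other choices. Constants in $O(\cdot)$ are absolute.

The first $f$ components of a stimulus form a vector $z\in\{-1,1\}^f$. The weights of element $i$ on these inputs form a vector $w_i$. The $w_i$ are drawn independently and uniformly from $[0,1)^f$, and we write $w=(w_1,\dots,w_n)$.

Among the other inputs we choose $2C\Lambda$ disjoint blocks of size $\lceil\log(2n+1)\rceil$, which is possible by (6). Element $i$ is connected only to block number $i$ modulo $2C\Lambda$. The weights on that block are powers of two, so that with a suitable threshold the block represents any integer $m_i\in[-n,n]$, and the output is
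$$\operatorname{sgn}(w_i\cdot z-m_i). \tag{7}$$
For any $2C\Lambda$ consecutive elements, the $m_i$ can be chosen separately. The vector $z$ is common to all of them.

We need to know that the numbers $g_i\cdot z$ are well distributed modulo one, for all vectors $g_i$ near the $w_i$. Write $e(t)=e^{2\pi\sqrt{-1}\,t}$. Let $\varphi_0$ be the probability density proportional to $(\sin(\pi t/2)/t)^4$, and let $\varphi_1(t)=t^2\varphi_0(t)$. Their Fourier transforms are bounded by a constant $B$ and vanish outside $[-1,1]$. For either function $\psi$, Poisson summation gives
$$\psi^{[s]}(t):=\frac1s\sum_{m\in\mathbb Z}\psi\Big(\frac{t-m}s\Big)=\sum_{\xi\in\mathbb Z}\hat\psi(s\xi)\,e(\xi t). \tag{8}$$

A set $J$ of elements, with scales $s_i$ for $i\in J$, is called *admissible* if $1\le|J|\le C$, each $s_i\le1/2$ is a power of two, and
$$\prod_{i\in J}s_i\ge2^{-(1-\delta)f}.$$
The symbol $E_z$ denotes the uniform average over $z$.

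*Lemma 4:* For large $n$ there is a set of arrays $w$, called *regular*, whose complement has probability at most $2^{-\delta f/3}$, with the following property. Let $\gamma_n\to0$ be given. Let $w$ be regular, let $J$ with its scales be admissible, and let $\psi_i\in\{\varphi_0,\varphi_1\}$. If vectors $v,g_i\in\mathbb R^f$ satisfy
$$|v\cdot z|+\sum_{i\in J}\frac{|(g_i-w_i)\cdot z|}{s_i}\le\gamma_nf\quad\text{for all }z, \tag{9}$$
then, uniformly in these choices,
$$E_z\Big[e(v\cdot z)\prod_{i\in J}\psi_i^{[s_i]}(g_i\cdot z)\Big]=E_z[e(v\cdot z)]\prod_{i\in J}\hat\psi_i(0)+o(1). \tag{10}$$

*Proof:* Fix $0<\epsilon<1/2$ with binary entropy at most $\delta/10$, and put $D=\lfloor\epsilon f\rfloor$. Take integers $0\le\alpha_i\le D$ and a set $S$ of at most $D$ coordinates, and define
$$Z=E_z\Big[\prod_{j\in S}z_j\sum_{\xi\in\mathbb Z^J\setminus\{0\}}\ \prod_{i\in J}\hat\psi_i(s_i\xi_i)\,(s_i\xi_i)^{\alpha_i}\,e(\xi_i\,w_i\cdot z)\Big].$$

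As functions of $w$, the terms belonging to $(\xi,z)$ and $(\xi',z')$ are orthogonal unless $(\xi',z')=\pm(\xi,z)$. Each $\xi_i$ has at most $3/s_i$ relevant values. Hence
$$E|Z|^2\le2^{1-f}\prod_{i\in J}\frac{3B^2}{s_i}\le2^{-\delta f+o(f)}.$$
By (6), there are $2^{o(f)}$ choices of $J$, the scales, the $\psi_i$, and the $\alpha_i$. There are at most $2^{\delta f/10}$ choices of $S$. Call $w$ regular if $|Z|\le2^{-\delta f/4}$ for all these choices. Markov's inequality gives the stated probability.

Now expand the left side of (10) by (8). The term $\xi=0$ is the main term. In each other term, put $\theta_i=s_i\xi_i\in[-1,1]$ and separate from $\prod_ie(\xi_iw_i\cdot z)$ the factor
$$e\Big(v\cdot z+\sum_i\theta_i\,\frac{(g_i-w_i)\cdot z}{s_i}\Big).$$
Replace this exponential by its Taylor polynomial of degree $D$. By (9), the error is at most $(2\pi\gamma_nf)^{D+1}/(D+1)!$, which is less than $2^{-3f}$ for large $n$. The coefficients $\prod_i\hat\psi_i(s_i\xi_i)$ have total modulus at most $2^f$. The total error is therefore $o(1)$.

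The Taylor polynomial has the form $\sum_\alpha p_\alpha(z)\prod_i\theta_i^{\alpha_i}$, where each $p_\alpha$ has degree at most $D$. By (9), $|p_\alpha(z)|\le\exp(2\pi\gamma_nf)=2^{o(f)}$ for all $z$. The same bound holds for the coefficients of $p_\alpha$ in the orthonormal system $\prod_{j\in S}z_j$. The terms with $\xi\ne0$ thus reduce to at most $2^{\delta f/10+o(f)}$ quantities $Z$, with coefficients at most $2^{o(f)}$. Their sum is $o(1)$ by regularity.

### B. Simultaneous Bisection

What is known about $w_i$ will be a convex body $\mathcal K_i\subset[0,1]^f$. Let $g_i$ and $\Gamma_i$ be the mean and covariance matrix of the uniform distribution on $\mathcal K_i$, and put $\sigma_i^2=\operatorname{tr}\Gamma_i$. We call the body *round* if
$$\lambda_{\max}(\Gamma_i)\le\sigma_i^2\,\frac{\log n}{f}.$$
The *bias* of the question (7) is $b_i=E\operatorname{sgn}(u\cdot z-m_i)$, where $u$ is uniform on $\mathcal K_i$.

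Two known facts are used.

1) A linear function $X$ of a uniform point of a convex body is log-concave. If it has mean zero and variance $s^2>0$, its density is at most $1/s$, $EX^4=O(s^4)$, and $(E|X|)^2\ge\beta s^2$ for an absolute constant $\beta>0$ [19, Sec. 5].

2) Independent positive semidefinite $f\times f$ matrices $Q_i$ of norm at most $\rho$ satisfy $E\lambda_{\max}(\sum Q_i)\le2\lambda_{\max}(\sum EQ_i)+\rho\ln f$ [20, Theorem 5.1.1].

*Lemma 5:* Suppose that a uniform point of $\mathcal K_1\times\dots\times\mathcal K_n$ fails to be regular with probability at most $2^{-\delta f/6}$. For $i\in J$, suppose that $\mathcal K_i$ is round, and let $s_i$ be the largest power of two not exceeding $\delta\sigma_i$. If $J$ with these scales is admissible and $n$ is large, there are a vector $z$ and integers $m_i\in[-n,n]$ such that
$$\sum_{i\in J}b_i^2\le O(\sqrt\delta)\,|J|.$$

*Proof:* We first find a regular array near the centers $g_i$. Draw $w$ uniformly from the product, conditioned on $|w_i-g_i|\le2\sigma_i$ for all $i\in J$. The condition has probability at least $(3/4)^C=2^{-o(f)}$, so $w$ is still regular with probability $1-o(1)$.

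The vectors $r_i=(g_i-w_i)/\sigma_i$, $i\in J$, are independent and have length at most 2. By roundness, $Er_ir_i^t$ has norm at most $(4\log n)/(3f)$. By fact 2) and Markov's inequality, some regular $w$ satisfies $\lambda_{\max}(\sum_ir_ir_i^t)\le10\ln n$. For this $w$ and every $z$,
$$\sum_{i\in J}\frac{|(g_i-w_i)\cdot z|}{s_i}\le\frac2\delta\sqrt{10\,Cf\ln n}=o(f).$$
Lemma 4 therefore applies to the $g_i$ and to all $v$ with $|v|\le f^{1/4}$.

Now choose $z$ and integers $(m_i)_{i\in J}$ at random, with probability proportional to
$$\prod_{i\in J}\varphi_0\big((g_i\cdot z-m_i)/s_i\big).$$
Apply (10) first with all $\psi_i=\varphi_0$, and then with one of them equal to $\varphi_1$. Under this distribution we obtain
$$E\,e(v\cdot z)=\prod_j\cos(2\pi v_j)+o(1)\qquad(|v|\le f^{1/4}), \tag{11}$$
$$E(g_i\cdot z-m_i)^2=O(\delta^2\sigma_i^2). \tag{12}$$

Fix $i\in J$. Take $u,u'$ uniformly from $\mathcal K_i$, independently of each other and of $z$ and the integers. Put
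$$U=\frac{u-g_i}{\sigma_i},\quad U'=\frac{u'-g_i}{\sigma_i},\quad X=U\cdot z,\quad X'=U'\cdot z,\quad \Delta=\frac{g_i\cdot z-m_i}{\sigma_i}.$$
Then
$$Eb_i^2=E[\operatorname{sgn}(X+\Delta)\operatorname{sgn}(X'+\Delta)].$$

We have $E|U|^2=1$. Roundness and fact 1) give $E(U\cdot U')^2=o(1)$ and $E\sum_jU_j^4=o(1)$. We use (11) together with $|\cos t-\exp(-t^2/2)|=O(t^4)$. For fixed $p,q$, the characteristic function of $(X,X')$ at $(p,q)$ is then
$$E\exp\big(-(p^2|U|^2+q^2|U'|^2)/2\big)+o(1).$$
Consequently, along any sequence of instances with $n\to\infty$, the pair $(X,X')$ is tight and has the same limit distributions as $(U\cdot N,\,U'\cdot N')$, where $N,N'$ are independent standard Gaussian vectors. The two components of the latter pair are independent and symmetric.

Given $N$, the variable $U\cdot N$ is log-concave with variance $N^t\Gamma_iN/\sigma_i^2$. By roundness, this variance tends to 1 in probability. By fact 1), each component of a limit distribution therefore gives mass at most $2t$ to $[-t,t]$. It follows that
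$$E[\operatorname{sgn}X\operatorname{sgn}X']=o(1),\qquad \Pr(|X|\le\sqrt\delta)\le2\sqrt\delta+o(1).$$
Also, (12) gives $\Pr(|\Delta|>\sqrt\delta)=O(\delta)$.

Adding $\Delta$ changes neither sign when $|\Delta|\le\sqrt\delta<\min\{|X|,|X'|\}$. Hence $Eb_i^2=O(\sqrt\delta)$, uniformly in $i$. Sum over $J$ and choose an outcome no worse than the average. An integer outside $[-n,n]$ may be replaced by the nearer endpoint without changing (7).

### C. The Reading Procedure

Each element is read in $\Lambda$ successive *levels*, with $af$ stimuli at each level. At level $l$ it will occupy about $la$ bits of the stimulus. To fill the stimuli we use the perfect packing theorem [21]: if $\Lambda\le C$, a list containing equally many items of each size $1,\dots,\Lambda$, whose total size is a multiple of $C$, can be divided into bins of total size exactly $C$.

Form $\lfloor n/(2C)\rfloor$ groups of $2C$ consecutive elements, leaving the remaining elements unused. Group $j$ performs level $l$ during stage $j+l-1$. Regard an element at level $l$ as an item of size $l$. A complete stage has $2C$ items of each size, and these are packed into $\Lambda(\Lambda+1)$ bins. In the incomplete stages at the beginning and end, the missing items are omitted. The elements in one bin have distinct input blocks.

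Each bin receives $af$ stimuli. Since $C\ge(1-\delta)(1-4\delta)n/a$, the total number of stimuli is at most
$$\Big(\frac n{2C}+\Lambda\Big)\Lambda(\Lambda+1)af\le(1+o(1))(1+\delta)(1-4\delta)\frac{n\kappa^2}2\le L \tag{13}$$
for large $n$.

For the moment, the reader may also ask *auxiliary questions*. Such a question asks whether some $w_i$ lies in a specified halfspace. Their cost will be subtracted afterwards. The procedure is as follows.

1) Ask the first $\lceil\log f\rceil$ binary digits of every component of every $w_i$. From then on, $\sigma_i\le1$.

2) Before each stimulus, examine the elements of the current bin. As long as the body of one of them is not round, ask on which side $w_i$ lies of the hyperplane through $g_i$ perpendicular to a leading eigenvector of $\Gamma_i$. We call this a *correction*.

3) Apply a stimulus supplied by Lemma 5, with $J$ the current bin. Use only the outputs of the elements in $J$.

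Here $\mathcal K_i$ is the part of the cube consistent with the answers used so far. Every question is determined by earlier answers. Given those answers, $w$ is therefore uniform on $\mathcal K_1\times\dots\times\mathcal K_n$. The procedure is abandoned if an element needs more than $\delta af$ corrections, or if a hypothesis of Lemma 5 fails at step 3).

*Lemma 6:* The procedure is abandoned with probability $o(1)$.

*Proof:* The conditional probability that $w$ is not regular is a martingale with mean at most $2^{-\delta f/3}$. By the maximal inequality, it stays below $2^{-\delta f/6}$ with probability $1-o(1)$.

Let $N_i$ be the number of binary answers used so far about $w_i$, and let $c_i$ be the number of its corrections. A binary answer at most doubles the expectation of $1/\operatorname{vol}\mathcal K_i$. Thus $2^{-N_i}/\operatorname{vol}\mathcal K_i$ is a nonnegative supermartingale starting at 1.

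An answer decreases the expectation of $\sigma_i^2$ by the mean square displacement of $g_i$. For a correction, let $X$ be the component of $w_i-g_i$ along the chosen eigenvector. The decrease is then at least
$$(E|X|)^2\ge\beta\lambda_{\max}(\Gamma_i)\ge\beta\sigma_i^2(\log n)/f.$$
Thus $\sigma_i^2\exp(\beta c_i(\log n)/f)$ is a nonnegative supermartingale, and it is at most 1 at the end of step 1).

With probability at least $1-2/n$, both supermartingales stay below $n^2$ for all $i$. Assume this. Among bodies of given volume, a ball has the smallest $\sigma_i$. For large $f$ it follows that
$$\sigma_i\ge(\operatorname{vol}\mathcal K_i)^{1/f}\ge2^{-N_i/f-1}. \tag{14}$$

During level $l$ we have
$$N_i\le f\lceil\log f\rceil+\delta af+laf\le2\Lambda af.$$
Comparing (14) with the second supermartingale gives
$$\beta c_i(\log n)/f\le2\ln n+4\Lambda a+2.$$
Hence $c_i=o(af)$, and the limit on corrections is never reached.

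Finally, (14) gives, during level $l$,
$$\log(1/s_i)\le N_i/f+1+\log(2/\delta)\le(1+2\delta)la.$$
The sum over a bin is at most $(1+2\delta)Ca\le(1-\delta)f$. Every bin is therefore admissible, and all the hypotheses of Lemma 5 hold.

*Theorem 2:* If $L/(n\log^2n)\to\infty$, then
$$R(n,L)\ge(1-o(1))\min\{\sqrt{2n^3L},\ n^3\}.$$

*Proof:* Let $\Xi$ be the sequence of all answers used, auxiliary or not. A binary answer of bias $b$ has entropy at least $1-b^2$. Given the past, the outputs of the elements in a bin are independent. By Lemma 5, each stimulus therefore adds at least $(1-O(\sqrt\delta))|J|$ to the entropy of $\Xi$.

A completed procedure uses $(1-o(1))n\Lambda af$ outputs. By Lemma 6 and the chain rule,
$$H(\Xi)\ge(1-O(\sqrt\delta))\,n^2\kappa.$$

The auxiliary answers, in the order in which they are requested, can be padded to a binary string of fixed length
$$\ell=\lceil n(f\lceil\log f\rceil+\delta af)\rceil=O(\delta)\,n^2\kappa.$$
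For each fixed string of this length, the procedure defines an ordinary reader, which takes its auxiliary answers from the string. If it finishes early, is abandoned, or obtains a body of volume zero, it applies arbitrary further stimuli. By (13), $L$ stimuli suffice.

The string and the record of the corresponding reader determine $\Xi$. Hence $H(\Xi)\le\ell+R(n,L)$, and
$$R(n,L)\ge(1-O(\sqrt\delta))\,n^2\kappa.$$
Since $\delta$ is arbitrarily small and $n^2\kappa=\min\{\sqrt{2n^3L},n^3\}$, the theorem follows.

## IV. Capacity for Patterns and Pattern Sequences

Combining (1) with Theorems 1 and 2 gives the main result.

*Theorem 3:* If $n\to\infty$ and $L/(n\log^2n)\to\infty$, then
$$R(n,L)=(1+o(1))\min\{\sqrt{2n^3L},\ n^3\}.$$

There is thus a family of $2^{(1-o(1))n^3}$ nets whose members can be told apart by $n^3/2$ stimuli. For fixed $\gamma>0$, no family of that size can be told apart by $(1/2-\gamma)n^3$ stimuli.

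Below saturation, the theorem may be read as an exchange between density and speed. The number of bits stored per weight is $R/n^2$, and the number recovered per element per stimulus is $R/(nL)$. Their product tends to 2 for an optimal code.

*Corollary 1:* Let $M(n,\tau)$ be the largest $M$ such that an arbitrary list of $M$ patterns from $\{-1,1\}^n$ can be stored in a net and recovered with $M\tau$ stimuli in all. If $\tau/\log n\to\infty$, then
$$M(n,\tau)=(1+o(1))\min\{2\tau n,\ n^2\}.$$

*Proof:* Such storage is possible exactly when $Mn\le R(n,M\tau)$. Let $M_0=\min\{2\tau n,n^2\}$. For $M\ge M_0/2$, Theorem 3 applies with $L=M\tau$ and gives
$$\frac{R(n,M\tau)}{Mn}=(1+o(1))\min\Big\{\sqrt{\frac{2\tau n}{M}},\ \frac{n^2}{M}\Big\}.$$
For fixed $0<\gamma<1/2$ and large $n$, this exceeds 1 at $M=\lfloor(1-\gamma)M_0\rfloor$ and is less than 1 for all $M\ge(1+\gamma)M_0$.

The capacity is therefore proportional to the time allowed per pattern, until that time reaches $n/2$. Formal substitution of $\tau=1$, which lies outside the range of the corollary, gives the value $2n$ of [2] and [3].

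An autonomous net is a special case of a reader, namely the one with $x_{t+1}=y_t$. This gives a bound on sequential recall with hidden elements.

*Corollary 2:* Let $r=o(n/\log n)$ elements be designated as visible. Suppose that every sequence of $L$ patterns from $\{-1,1\}^r$ appears on these elements at consecutive times, for some autonomous net of $n$ elements and some initial state. Then
$$L\le(2+o(1))\,n^3/r^2.$$

*Proof:* There are $2^n$ initial states, so $rL\le n+R(n,L)$. The hypothesis is inherited by shorter lengths. For fixed $\gamma>0$, the length $L=\lceil(2+\gamma)n^3/r^2\rceil$ lies in the range of Theorem 3 and violates this inequality for large $n$.

The information beyond order $n^2\log n$ is carried by transitions that are unstable in the sense of [1]. Suppose that $|w_{ij}|\le1$ and that every observed transition has a positive stability number, so that all weighted sums differ from their thresholds by at least 2. The weights can then be rounded to multiples of $1/n$, and the thresholds to integers in $[-n-2,n+2]$, without changing the record. Such records carry only $O(n^2\log n)$ bits, however large $L$ is.

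## V. Conclusions

The information that can be read from a net of threshold elements with $L$ adaptive stimuli has been determined asymptotically for $L/(n\log^2n)\to\infty$. It grows as $\sqrt{2n^3L}$ and reaches the full capacity $n^3$ at $L=n^3/2$. The limit arises from the amount of information that a stimulus must itself contain in order to expose the fine structure of many elements at once.

The reader attaining the limit needs exact observations and is not claimed to be computationally efficient. The range $L=O(n\log^2n)$ is not settled here. For symmetric nets and for autonomous recall the upper bound remains valid, but its constant has not been shown to be attainable. The best constants in these two cases remain to be found.
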